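# BAYESIAN NONPARAMETRIC ESTIMATION OF THE MEDIAN WHEN THE EXTENT OF SYMMETRY IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

A sample is drawn from $F(x-\theta)$, where $F$ is unknown and has median 0. Call $F$ *$u$-symmetric* if its central fraction $u$ is symmetric, so that $u=0$ is no restriction and $u=1$ is symmetry. Let $\mathscr U\subset[0,1]$ be closed and well ordered and contain 0. We construct a prior on $F$, a mixture of conditional Dirichlet priors that does not depend on the sample size, and compute the posterior. If $\theta$ has an independent prior with a continuous positive density and light enough tails, the Bayes estimate is consistent at every distribution with a unique median. Let $u$ be the largest element of $\mathscr U$ for which the true distribution is $u$-symmetric. Under a finite information condition on the central part alone, the posterior is asymptotically normal and the Bayes estimate attains the information bound of the $u$-symmetric model. If $\mathscr U$ is not well ordered, no estimator of any kind has this efficiency property.

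*Key words and phrases.* Adaptive estimation, Bernstein–von Mises theorem, conditional Dirichlet prior, median, partial symmetry, robustness.

## 1. Introduction and summary.

Suppose that $\theta$ is to be estimated from a sample $X_1,\dots,X_n$ from $F(x-\theta)$, where $F$ has median 0 and density $f$. How well this can be done depends on how much symmetry $F$ has. With none, the best asymptotic variance is $1/(4f(0)^2)$, that of the sample median. If $F$ is symmetric, the inverse of its Fisher information can be attained (Stone, 1975), but estimates built on symmetry are in general inconsistent for the median when symmetry fails. Between these extremes lie the distributions that are symmetric in the middle and arbitrary in the tails. The statistician is seldom told which case applies.

Doss (1985a) sought a Bayes estimate that would profit from a symmetric guess $\alpha_0$ without being committed to it. He gave $F$ the Dirichlet prior with parameter $M\alpha_0$, conditioned to have median 0, gave $\theta$ an independent prior $\nu$, and found that

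$$\nu(d\theta\mid X)\ \propto\ \frac{\prod^*\alpha_0'(X_i-\theta)}{\Gamma(\frac12M+nF_n(\theta))\,\Gamma(\frac12M+n-nF_n(\theta))}\,\nu(d\theta).\tag{1.1}$$

Here $F_n$ is the empirical c.d.f., and the product is over distinct observations. The numerator pulls toward the parametric estimate and the denominator toward the sample median. Neither gives way as $n$ grows, and the estimate can be inconsistent (Doss, 1985b).

We show that Doss's aim can be reached, with no guess at the shape of $F$, by making three changes in his prior.

- The base measure receives its own random center. This detaches the numerator of (1.1) from $\theta$.
- The Dirichlet process is also conditioned to have a random number of symmetric pairs of quantiles. The gamma factors then carry the information about shape, and they also determine how far the symmetry extends.
- The total mass $M$ is random, and the quantile levels are spaced in proportion to $1/M$. Distinct observations drive $M$ slowly upward, so that a fixed prior refines its own grid.

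The prior depends on a closed, well ordered set $\mathscr U$ of candidate fractions $u$, such as $\{0,1\}$ or $\{0,0.01,\dots,1\}$. It is described in Section 2, together with the condition on $\nu$ and the regularity condition on the true distribution (Assumption A). The posterior is computed in Section 3.

Section 4 gives a bound valid for every large sample whose central order statistics lie in a fixed interval. It shows that the Bayes estimate is, up to a negligible error, within about $\sqrt n\log n$ ranks of the sample median. Consistency at every distribution with a unique median follows.

Section 5 contains the main result. Under Assumption A, the posterior finds the largest $u\in\mathscr U$ for which the true distribution is $u$-symmetric, and is asymptotically normal with the efficient variance for that model. If $1\in\mathscr U$, one Bayes rule is thus consistent for the median everywhere and attains Stone's bound at every symmetric density with finite Fisher information. Section 6 shows that the well ordering of $\mathscr U$ is necessary, for Bayes and other estimators alike.

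Diaconis and Freedman (1986) proved inconsistency for symmetrized Dirichlet priors. Ghosal, Ghosh and Ramamoorthi (1999) obtained consistency under Kullback–Leibler conditions, and Doksum and Lo (1990) obtained it by conditioning on a statistic in place of the sample. The closest efficiency result is that of Chae, Kim and Kleijn (2019), who assume symmetry together with smoothness and envelope conditions on the score. For quantiles under an ordinary Dirichlet prior see Ferguson (1973) and Hjort and Petrone (2007); the normal limit for $u=0$ below is of that familiar kind. Outside the Bayesian literature, Collins (1976) studied a related model, with symmetry on a known interval and arbitrary tails. Beran (1978) gave an adaptive estimate that is stable under small asymmetric perturbations.

Several ingredients are borrowed. Estimating the score from ranks or order statistics goes back to Beran (1974) and Sacks (1975). Newton, Czado and Chappell (1996) used Dirichlet pieces with fixed weights and a random cut point. Our gamma factors are a density ratio in the sense of Dickey (1971), and resemble Jeffreys's substitution likelihood (Lavine, 1995). Selection of the largest valid set among finitely many restrictions appears in Andrews (1999) and Chib, Shin and Simoni (2018). Linero (2026) shows that the upward drift of a random total mass can cause inconsistency; here the drift is slowed and put to use.

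## 2. Preliminaries.

**2.1. The basic setup.** Let $\mathscr P^*$ be the set of c.d.f.s with $F(0-)\le\frac12\le F(0)$. Measures are identified with their distribution functions. The pair $(F,\theta)$ has prior $\mu\times\nu$, and given the pair, the observations are i.i.d. with law $G=F(\cdot-\theta)$. Throughout,

$$\nu\text{ has a continuous positive density }\nu',\qquad \nu'(\theta)=O(|\theta|^{-5})\ \text{ as }|\theta|\to\infty.\tag{2.1}$$

The Bayes estimate $\hat\theta_n$ is the posterior mean of $\theta$.

Let $\beta$ be a measure on $\mathbb R$ with total mass $s\in(0,\infty)$. Write $\mathscr D_\beta$ for the Dirichlet prior, $P_\beta^m$ for the marginal law of a sample of size $m$ from $G\sim\mathscr D_\beta$, and $(s)_m=s(s+1)\cdots(s+m-1)$. We use the following facts (Ferguson, 1973; Antoniak, 1974).

D1. Given a sample $x_1,\dots,x_m$, the law of $G$ is $\mathscr D_{\beta+\sum\delta_{x_i}}$.

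D2. For a finite partition into sets $B$ of positive measure, $G=\sum V_BG_B$. The vector $(V_B)$ is Dirichlet with parameters $\beta(B)$, each $G_B\sim\mathscr D_{\beta|B}$, and all of these are independent.

D3. The law $P_\beta^m$ is exchangeable, and on vectors with distinct coordinates it equals $\beta^{\otimes m}/(s)_m$. If $\beta$ has a density, then $P_\beta^m$ has density $\prod^*\beta'(x_i)/(s)_m$ relative to a $\sigma$-finite measure that does not depend on $\beta$.

We also need the inequality

$$P\{G(E)-\beta(E)/s\ge y\}\le e^{-2sy^2},\qquad y>0.\tag{2.2}$$

To see it, write $G(E)=Y/(Y+Y')$ with independent gamma variables, and put $p=\beta(E)/s$ and $x=p+y<1$. Chernoff's bound for $(1-x)Y-xY'$ gives $\exp\{-s[p\log\frac px+(1-p)\log\frac{1-p}{1-x}]\}$, and Pinsker's inequality gives (2.2).

**2.2. Partial symmetry.** Frequency properties are studied for i.i.d. observations from a distribution $F_0$. Let $Q(p)$ be the midpoint of its interval of $p$th quantiles, and let $\theta_0=Q(\frac12)$. We call $F_0$ *$u$-symmetric* if

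$$Q\Big(\frac{1+v}2\Big)+Q\Big(\frac{1-v}2\Big)=2\theta_0\qquad\text{for }0\le v<u.\tag{2.3}$$

Fix a closed set $\mathscr U\subset[0,1]$ containing 0. Let $u=u(F_0)$ be the largest element of $\mathscr U$ for which (2.3) holds. The set $\mathscr U$ is *well ordered* if it contains no infinite strictly decreasing sequence.

**ASSUMPTION A.**

(i) If $u>0$, there is an $R\in(0,\infty]$ such that $F_0$ gives mass $u$ to $(\theta_0-R,\theta_0+R)$ and has there a density $f(x-\theta_0)$. The function $f$ is even and locally absolutely continuous, and $\int_{-R}^Rf'^2/f<\infty$. If $u=1$, then also $f(R-)=0$.

(ii) If $u=0$, then $F_0$ is not purely atomic and has a finite positive derivative at $\theta_0$. In this case put $R=0$, and let $f(R-)$ denote that derivative.

Assumption A holds for every density with finite Fisher information, provided that the density is positive at $\theta_0$ when $u=0$. When $0<u<1$, it places no condition on the tails. Define

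$$\psi_u(x)=\begin{cases}-f'(x)/f(x),&|x|<R,\\[2pt] \dfrac{2f(R-)}{1-u}\operatorname{sgn}x,&|x|\ge R,\end{cases}\qquad I_u=\int_{-R}^R\frac{f'^2}f+\frac{4f(R-)^2}{1-u},\tag{2.4}$$

with $0/0=0$. Under Assumption A, $\psi_u(X_1-\theta_0)$ has mean 0 and variance $I_u\in(0,\infty)$.

The number $I_u$ is the information for the median in the $u$-symmetric model. Indeed, let $f$ have finite Fisher information on the whole line. Let $b$ be bounded, vanish on $(-R,R)$, and satisfy $\int bf=0$ over each tail. For small $t$, the density $f(x-t)\{1+tb(x-t)\}$ is $u$-symmetric with median $t$, and this family has score $-f'/f+b$. Such scores approximate $\psi_u$ in $L^2(f)$. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), no regular estimator in this model has asymptotic variance below $1/I_u$.

For a distribution that is standard normal on its central fraction $u=0,\ 0.5,\ 0.9,\ 1$, the values of $I_u$ are $0.637,\ 0.879,\ 0.986,\ 1$.

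**2.3. The prior.** Let $M\in\{1,2,4,8,\dots\}$ and $1\le J\le M$. Put
$$w_j=1/M\quad(j<J),\qquad w_J=1-(J-1)/M.$$
Given a center $\theta$ and points $\xi=(\xi_1,\dots,\xi_{J-1})$, let $r_1\le\dots\le r_{J-1}$ be the ordered values of $|\xi_i-\theta|$, and let $r_0=0$, $r_J=\infty$. If these are strictly increasing, call the $2J$ sets
$$\{x:\ r_{j-1}<\pm(x-\theta)\le r_j\},\qquad j=1,\dots,J,$$
the *cells*. Give each of the two cells $B$ with index $j$ the weight $v_B=w_j/2$. For a union $E$ of cells, $v(E)$ denotes its total weight.

Let $\gamma$ be a measure of mass $s\ge1$ that charges every cell and does not charge $\theta$. Let $\mathscr D^*_\gamma$ be the law of $\sum v_BG_B$, with independent $G_B\sim\mathscr D_{\gamma|B}$. By D2, this is $\mathscr D_\gamma$ conditioned on $G(B)=v_B$ for all $B$. Let

$$D(\gamma)=\Gamma(s)\prod_B\frac{v_B^{\gamma(B)-1}}{\Gamma(\gamma(B))}\tag{2.5}$$

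be the Dirichlet density at the conditioning point. Put $D=0$ if the $r_j$ are not strictly increasing.

Stirling's formula, whose remainder satisfies $0<\epsilon(x)<1/(12x)$, gives

$$D(\gamma)=\frac{(2\pi)^{1/2-J}}{s^{1/2}}\prod_B\frac{\gamma(B)^{1/2}}{v_B}\cdot\exp\Big\{-\sum_B\gamma(B)\log\frac{\gamma(B)}{sv_B}+\epsilon(s)-\sum_B\epsilon(\gamma(B))\Big\}.\tag{2.6}$$

Hence, by Pinsker's inequality, with $E$ ranging over unions of cells,

$$D(\gamma)\le2s^{J-1/2}(2M)^{2J}\exp\Big\{-2s\max_E\big(\gamma(E)/s-v(E)\big)^2\Big\}.\tag{2.7}$$

Let $g$ be the standard Cauchy density, and let $\alpha^t(dx)=Mg(x-t)\,dx$. With cells centered at 0 and $\gamma=\alpha^\tau+\sum\delta_{\xi_i}$, define a finite measure on $\mathscr P^*$ by

$$\mu_{M,J}(dF)=\int g(\tau)\,d\tau\int P^{J-1}_{\alpha^\tau}(d\xi)\,D(\gamma)\,\mathscr D^*_\gamma(dF).\tag{2.8}$$

Doss's prior corresponds to taking $J=1$ and fixing $\tau=0$.

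There is also an unconstrained component, with index $J=0$. Let $q(G)$ be the smallest median of $G$. Then $\mu_{M,0}$ is the image of the measure $g(q(G))\,\mathscr D_{\alpha^0}(dG)$ under the map $G\mapsto G(\cdot+q(G))$.

Finally, let $\mathscr J_M=\{\lfloor u'M\rfloor:u'\in\mathscr U\}$, and define

$$\mu\ \propto\ \sum_M\exp(-e^{M^2})\sum_{J\in\mathscr J_M}\mu_{M,J}.\tag{2.9}$$

The sum has finite mass by (2.7).

## 3. The posterior distribution of θ.

NOTATION.

N1. $k$ is the number of distinct observations, and $\beta=\alpha^t+nF_n$.

N2. $\Lambda_\beta$ is the law of $q(G)$ when $G\sim\mathscr D_\beta$.

N3. From now on cells are centered at $\theta$, and $\gamma=\beta+\sum\delta_{\xi_i}$. For $J\ge1$ and $\theta$ not equal to an observation,
$$W_J(\theta)=\int D(\gamma)\,P_\beta^{J-1}(d\xi).$$
The dependence on $M$, $t$ and the sample is suppressed.

**THEOREM 1.** *Under the prior $\mu\times\nu$, a version of the posterior distribution of $\theta$ is the marginal of the law of $(M,t,\theta)$ proportional to*

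$$\exp(-e^{M^2})\frac{M^k}{(M)_n}\prod{}^*g(X_i-t)\ g(t-\theta)\nu'(\theta)\Big\{\Lambda_\beta(d\theta)+\sum_{J\in\mathscr J_M,\,J\ge1}W_J(\theta)\,d\theta\Big\}dt.\tag{3.1}$$

*The joint posterior with $G$ is obtained on replacing $\Lambda_\beta(d\theta)$ by $\mathscr D_\beta(dG)$ with $\theta=q(G)$, and $W_J(\theta)$ by $\int D(\gamma)\mathscr D^*_\gamma(dG)P_\beta^{J-1}(d\xi)$.*

PROOF. Let $J\ge1$. Translate (2.8) by $\theta$, and put $t=\theta+\tau$ and $\gamma_0=\alpha^t+\sum\delta_{\xi_i}$.

Under $\mathscr D^*_{\gamma_0}$ and under $\mathscr D_{\gamma_0}$, the sample and the pieces $G_B$ have the same conditional law given the cell of each observation. If $N_B$ are the cell counts, the probabilities of the sequence of cells are in the ratio
$$\prod_B v_B^{N_B}\Big/E\prod_B V_B^{N_B}=D(\gamma)/D(\gamma_0).$$
By D1 and D2, therefore,
$$D(\gamma_0)\,\mathscr D^*_{\gamma_0}(dG)\,G^n(dx)=P^n_{\gamma_0}(dx)\,D(\gamma)\,\mathscr D^*_\gamma(dG).$$
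By D1 and exchangeability,
$$P^{J-1}_{\alpha^t}(d\xi)\,P^n_{\gamma_0}(dx)=P^n_{\alpha^t}(dx)\,P^{J-1}_\beta(d\xi).$$
So this component contributes to the joint law of the sample and the parameters the measure
$$g(t-\theta)\nu'(\theta)\,dt\,d\theta\ P^n_{\alpha^t}(dx)\,P_\beta^{J-1}(d\xi)\,D(\gamma)\,\mathscr D^*_\gamma(dG).$$

For $J=0$, let $G_0$ be the draw from $\mathscr D_{\alpha^0}$, and change variables from $\theta$ to $t=\theta-q(G_0)$. Then $G$ is $G_0$ translated by $t$, and $\theta=q(G)$. By D1 the contribution is
$$g(t-\theta)\nu'(\theta)\,dt\ P^n_{\alpha^t}(dx)\,\mathscr D_\beta(dG).$$

By D3, all the laws $P^n_{\alpha^t}$ have densities $M^k\prod^*g(x_i-t)/(M)_n$ relative to a single measure. Bayes's formula now gives (3.1). Its total mass is positive and finite for every sample, by (2.7). □

We use this version throughout. For $J=1$ and $t=\theta$, the factor $W_J$ is proportional to the gamma factor in (1.1).

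## 4. Robustness and consistency.

NOTATION.

N4. $L=\log n$, and $M_n$ is the largest power of 2 with $M_n^2\le L/2$. The letters $c,C$ denote positive constants that may change from line to line.

N5. $\Delta=\max_E|F_n(E)-v(E)|$, the maximum being over unions of cells.

N6. $p_t(\theta)=g(t-\theta)\nu'(\theta)/g(t)$. The measure $\Psi_{M,t}$ is $p_t(\theta)$ times the expression in braces in (3.1), extended to $(J,G)$ as in Theorem 1. It is the unnormalized posterior given $(M,t)$.

For all $t$,

$$\frac{\nu'(\theta)}{2(1+\theta^2)}\le p_t(\theta)\le2(1+\theta^2)\nu'(\theta).\tag{4.1}$$

Thus $(1+|\theta|)p_t(\theta)$ is bounded and integrable, uniformly in $t$. Since $\log g$ is Lipschitz, $p_t(\theta)\to\nu'(0)$ as $\theta\to0$, also uniformly in $t$.

If $M\le2M_n$, then $M\le\sqrt{2L}$, so that $L^{CM}=n^{o(1)}$. Moreover $\gamma/\gamma(\mathbb R)$ differs from $F_n$ by at most $2M/n$ on every set. Hence (2.7) yields, uniformly in $J\le M\le 2M_n$,

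$$D(\gamma)\le n^{J-1/2+o(1)}e^{-n\Delta^2}\le\exp(CL^{3/2}-n\Delta^2).\tag{4.2}$$

Fix $K>2$. In this section the sample is any list of numbers, with ties allowed, such that

$$F_n(-K)\le\tfrac12-1/K,\qquad F_n(K)\ge\tfrac12+1/K.\tag{4.3}$$

Constants depend only on $K$ and $\nu$.

**LEMMA 1.** *For large $n$ and all samples satisfying (4.3),*
$$E\big[(1+|\theta|)1\{M>2M_n\}\mid X\big]\le e^{-n}.$$
*If also $k\ge\delta n$ for a fixed $\delta>0$, then for large $n$,*
$$E\big[(1+|\theta|)1\{M<M_n\}\mid X\big]\le e^{-\delta n/2}.$$

PROOF. Condition on $t$. The posterior is then proportional to
$$\sum_M\exp(-e^{M^2})\,M^k\,\frac{n!}{(M)_n}\,\Psi_{M,t},$$
and $(n+M)^{-M}\le n!/(M)_n\le1$. By (2.7) and (4.1),
$$\int(1+|\theta|)\,d\Psi_{M,t}\le(n+M)^{CM}.$$
If $M\le2M_n$, then (2.2) and (4.3) give $\Lambda_\beta[-K,K]\ge\frac12$ for large $n$. Hence

$$\Psi_{M,t}\text{ has total mass at least }c.\tag{4.4}$$

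If $M>2M_n$, then $e^{M^2}>n^2$, and so $n\log M+CM\log(n+M)\le\frac12e^{M^2}$ for large $n$. Comparison with the term $M=1$ proves the first assertion.

Since $e^{M_n^2}\le\sqrt n$, each term with $M<M_n$, weighted by $1+|\theta|$, has mass at most $2^{-k}\exp(\sqrt n+CL^{3/2})$ times that of the term $M_n$. This proves the second. □

**THEOREM 2.** *There are $C$ and $n_0$, depending only on $K$ and $\nu$, such that for $n\ge n_0$, every sample satisfying (4.3), and $0<y\le1$,*

$$E\Big[(1+|\theta|)\,1\big\{\sup_x|G(x)-F_n(x)|>y\big\}\Bigm| X\Big]\le\exp\big(CL^{3/2}-ny^2/32\big).\tag{4.5}$$

*Moreover, $\hat\theta_n$ is within $\exp(-L^2/33)$ of the interval*

$$\big\{x:\ F_n(x)\ge\tfrac12-L/\sqrt n,\ \ F_n(x-)\le\tfrac12+L/\sqrt n\big\}.\tag{4.6}$$

*Under sampling from any $F_0$, the posterior of $G$ is almost surely consistent in the supremum norm. If $F_0$ has a unique median, then the posterior of $\theta$ and the estimate $\hat\theta_n$ are almost surely consistent for it.*

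PROOF. By Lemma 1 and (4.4), it suffices to prove (4.5) with the posterior replaced by $\Psi_{M,t}$, for $M\le2M_n$. By (4.1) and (4.2), the integral of $1+|\theta|$ against this measure is at most $\exp(CL^{3/2})$. We may therefore assume that $y\ge16M/n$. The part where $J\ge1$ and $\Delta>y/4$ obeys the required bound by (4.2).

Suppose that $\Delta\le y/4$. Let $G'\sim\mathscr D_\gamma$, and obtain $G\sim\mathscr D^*_\gamma$ from it by rescaling the cell masses. Consider all unions of cells, and all open or closed left half-lines ending at an observation. By (2.2), with probability at least $1-2(2n+4^M)e^{-ny^2/32}$, each such set $E$ satisfies
$$|G'(E)-F_n(E)|\le y/8+2M/n\le y/4.$$
On this event $\sup|G'-F_n|\le y/4$, and
$$\sup|G-G'|\le\max_E|G'(E)-v(E)|\le y/2,$$
the maximum being over unions of cells. Multiplying the exceptional probability by (4.2) and integrating gives the required bound. For $J=0$ the same argument applies with $G=G'\sim\mathscr D_\beta$. This proves (4.5).

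Now take $y=L/\sqrt n$. Since $\theta$ is a median of $G$, it belongs to (4.6) whenever $\sup|G-F_n|\le y$. The interval (4.6) lies in $[-K,K]$ for large $n$, so the assertion about $\hat\theta_n$ follows from (4.5).

For any $F_0$, there is a $K$ for which (4.3) holds eventually, almost surely. The Glivenko–Cantelli theorem gives the remaining assertions. □

## 5. Asymptotic efficiency.

**THEOREM 3.** *Let $\mathscr U\subset[0,1]$ be closed and well ordered and contain 0. Let $\mu$ be given by (2.9), and let $\nu$ satisfy (2.1). Suppose that the observations are i.i.d. from a distribution $F_0$ satisfying Assumption A, with $u=u(F_0)$. Then*

$$\sqrt n\,(\hat\theta_n-\theta_0)=\frac1{I_u\sqrt n}\sum_{i=1}^n\psi_u(X_i-\theta_0)+o_P(1)\tag{5.1}$$

*and*

$$\sup_x\Big|P\{\theta\le x\mid X\}-\Phi\big(\sqrt{nI_u}\,(x-\hat\theta_n)\big)\Big|\to0\quad\text{in probability.}\tag{5.2}$$

*If $u>0$, the normal approximation holds in total variation. In all cases, the posterior probability that $J=\lfloor uM\rfloor$ tends to 1 in probability, and equal-tailed credible intervals have asymptotically their nominal coverage.*

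The idea is that each true constraint multiplies the posterior weight by about $\sqrt n$, while a false one makes it exponentially small. Two lemmas make this precise.

Translating the data, $t$ and $\nu$, we may take $\theta_0=0$. Since $F_0$ is not purely atomic, there is a $\delta>0$ such that $k\ge\delta n$ with probability tending to 1. By Lemma 1, we need consider only the two deterministic sequences $M=M_n$ and $M=2M_n$. All estimates below are uniform in $t$.

NOTATION.

N7. $J_0=\lfloor uM\rfloor$ and $Z_n=n^{-1/2}\sum\psi_u(X_i)$. The symbol $O^*(a_n)$ means $O(L^Ca_n)$.

N8. When $u>0$, take the weights $w_j$ belonging to $J=J_0$. Let $\rho_0=0$ and $\rho_{J_0}=\infty$, and for $0<j<J_0$ choose $\rho_j\in(0,R)$ with $F_0[-\rho_j,\rho_j]=j/M$. Put
$$A(\theta,r)=\#\{i:X_i>\theta+r\}-\#\{i:X_i<\theta-r\}.$$
With the convention $f(\infty)=0$, define vectors $T,d\in\mathbb R^{J_0}$ by
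$$T_j=\frac{A(0,\rho_{j-1})-A(0,\rho_j)}{\sqrt{nw_j}},\qquad d_j=\frac{2\{f(\rho_{j-1})-f(\rho_j)\}}{\sqrt{w_j}}.$$

Let $\psi^M$ be the odd function equal to $d_j/\sqrt{w_j}$ on $(\rho_{j-1},\rho_j]$. By (2.4), $\psi^M$ is the conditional expectation of $\psi_u$, under $F_0$, given the sets $\pm(\rho_{j-1},\rho_j]$.

It follows that $\psi^M\to\psi_u$ in $L^2(F_0)$. To see this, pass to the quantile scale of $|X_1|$. There $\psi_u$ corresponds to a square integrable function that is constant on $[u,1]$. The conditional expectations are contractions, and they converge for continuous functions constant on $[u,1]$, which are dense among such functions. Consequently

$$|d|^2=\int(\psi^M)^2\,dF_0\to I_u,\qquad T\cdot d=n^{-1/2}\sum\psi^M(X_i)=Z_n+o_P(1).\tag{5.3}$$

Also $E|T|^2=J_0\le\sqrt{2L}$. By the Cauchy–Schwarz inequality,

$$|f(x)-f(x')|^2\le I_u\,F_0[x,x']\qquad(-R<x<x'<R),\tag{5.4}$$

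and in particular $f$ is bounded.

Let $\Omega_n$ be the event that

$$|F_n(E)-F_0(E)|\le L\sqrt{F_0(E)/n}+L^2/n\quad\text{for all intervals }E,\tag{5.5}$$

and, if $u>0$, that $|T|^2\le L^{3/4}$ and the observations in $(-R,R)$ are distinct. Then $P(\Omega_n)\to1$. For (5.5), reduce to uniform variables, apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and use monotonicity. The bound on $|T|^2$ follows from Markov's inequality.

If $u<\max\mathscr U$, let $u^+$ be the least element of $\mathscr U$ greater than $u$. This is the only use of the well ordering.

**LEMMA 2.** *If $u<\max\mathscr U$, then on $\Omega_n$, for large $n$, we have $W_J(\theta)\le e^{-cn}$ for all $J\ge\lfloor u^+M\rfloor$ and almost all $\theta$.*

PROOF. Let $m(v)$ be the left side of (2.3), regarded as an even function on $(-1,1)$. It is not constant on $[0,u^+)$, and at each point it equals the average of its one-sided limits. Hence there are $v_1,v_2\in(0,u^+)$ with $m(v_1)\ne m(v_2)$ such that $Q$ is continuous at the four points $(1\pm v_i)/2$. Choose $\eta>0$ so that $Q$ varies by less than $|m(v_1)-m(v_2)|/4$ within distance $3\eta$ of each of these points.

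Let $j_i=\lfloor v_iM\rfloor$. For large $n$, $1\le j_i<J$. If $\Delta\le\eta$, then by (5.5) the numbers $F_0(\theta+r_{j_i})$ and $F_0((\theta-r_{j_i})-)$ differ by less than $3\eta$ from $(1+v_i)/2$ and $(1-v_i)/2$, respectively. Adding the resulting bounds on $\theta+r_{j_i}$ and $\theta-r_{j_i}$ gives
$$|2\theta-m(v_i)|<|m(v_1)-m(v_2)|/2,\qquad i=1,2,$$
which is impossible. Thus $\Delta>\eta$ for all $\theta$ and $\xi$, and (4.2) applies. □

**LEMMA 3.** *Let $u>0$. On $\Omega_n$, for large $n$, the following hold uniformly in $J$ and in $\theta$ outside a finite set.*

(a) *If $1\le J\le J_0$, then $W_J(\theta)\le n^{J/2+o(1)}$.*

(b) *If $J_0-2\le J\le J_0$ and $|\theta|>L^2/\sqrt n$, then $W_J(\theta)\le\exp(-L^3)$.*

(c) *If $\theta=h/\sqrt n$ with $|h|\le L^2$, then*
$$W_{J_0}(\theta)=(1+o(1))\,C_n\exp\big(-\tfrac12|T-hd|^2\big),$$
*where $C_n=n^{J_0/2+o(1)}$ does not depend on $h$, $t$ or the sample.*

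PROOF. (a) By (4.2), the points $\xi$ with $\Delta>L/\sqrt n$ contribute $o(1)$. For the others, $F_n(\theta+r_j)$ and $F_n((\theta-r_j)-)$ are within $L/\sqrt n$ of $(1+j/M)/2$ and $(1-j/M)/2$, for $1\le j<J$.

Since $j/M\le u-1/M$, (5.5) shows that both points $\theta\pm r_j$ lie in $(-R,R)$, where there are no ties. The coordinate of $\xi$ that determines $r_j$ is therefore confined to a set of $\beta$-measure $O(L\sqrt n)$. Only vectors with distinct coordinates contribute, so by D3 the probability of these $\xi$ is at most
$$(J-1)!\,(CL/\sqrt n)^{J-1}=n^{-(J-1)/2+o(1)}.$$
Multiplication by the first bound in (4.2) gives (a).

(b) Choose $x_0\in(0,R)$ with $f(x_0)>0$, and let $j=\lfloor MF_0[-x_0,x_0]\rfloor$. Then $\rho_j\to x_0$, and $1\le j<J$ for large $n$. Since
$$2\theta=(\theta+r_j-\rho_j)+(\theta-r_j+\rho_j),$$
one of the points $\theta\pm r_j$ is at distance at least $|\theta|$ from the corresponding point $\pm\rho_j$. The density is bounded below near $\pm x_0$, so (5.5) gives $\Delta\ge cL^2/\sqrt n$. Now apply (4.2).

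(c) Write $J=J_0$. Let $m_j=\#\{i:|X_i-\theta|\le r_j\}$, so that $m_0=0$ and $m_J=n$. Call $\xi$ *typical* if

$$|m_j-nj/M|\le L^3\sqrt n,\qquad 1\le j<J.\tag{5.6}$$

By (4.2), the other $\xi$ contribute at most $\exp(-L^6/2)$. This is negligible, because $|T-hd|^2=O(L^4)$.

At least $nu-O^*(\sqrt n)$ observations satisfy $|X_i-\theta|<R-|\theta|$, and $j/M\le u-1/M$ for $j<J$. Thus $r_j+|\theta|<R$ for typical $\xi$ and $j<J$. By (5.5), (5.6) and the boundedness of $f$,
$$F_0[-r_j,r_j]=j/M+O^*(n^{-1/2}).$$
Hence the interval between $\theta+r_j$ and $\rho_j$, and the interval between $\theta-r_j$ and $-\rho_j$, have $F_0$-mass $O^*(n^{-1/2})$.

For fixed $r<R-|\theta|$, symmetry gives $EA(\theta,r)=-n\int_{r-\theta}^{r+\theta}f$. Applying (5.4) to this mean and (5.5) to the fluctuation about it, we obtain
$$A(\theta,r_j)=A(0,\rho_j)-2h\sqrt n\,f(\rho_j)+O^*(n^{1/4}).$$
This holds for $j=0$ as well, and trivially for $j=J$. If $N_j^\pm$ are the counts of the two cells with index $j$, it follows that

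$$\frac{N_j^+-N_j^-}{\sqrt{nw_j}}=T_j-hd_j+O^*(n^{-1/4}).\tag{5.7}$$

By (5.6) and (5.7), every cell count is $N_B=nv_B+O^*(\sqrt n)$. Also $\gamma(B)=N_B+O(M)$ and $v_B\ge1/(2M)$. Taylor expansion in (2.6) therefore gives
$$D(\gamma)=(1+o(1))\Big(\frac n{2\pi}\Big)^{J-1/2}\prod_Bv_B^{-1/2}\cdot\exp\Big\{-\sum_B\frac{(N_B-nv_B)^2}{2nv_B}\Big\}.$$
Express each pair of counts through its sum and its difference. By (5.7), the last exponential equals
$$(1+o(1))\,H(m)\exp\big(-\tfrac12|T-hd|^2\big),\qquad H(m)=\exp\Big\{-\sum_{j=1}^J\frac{(m_j-m_{j-1}-nw_j)^2}{2nw_j}\Big\}.$$

It remains to integrate $H$ over the typical $\xi$. The $J-1$ windows in (5.6) are disjoint. By D3, the integral is $(J-1)!/(n+M)_{J-1}$ times the integral of $H$ over the product of the windows. Here each coordinate carries the image of $\beta$ under the map
$$x\mapsto\#\{i:|X_i-\theta|\le|x-\theta|\}.$$
For $\theta$ outside a finite set, the observations in $(-R,R)$ are at distinct distances from $\theta$. On the windows, the image measure is then counting measure plus a measure of mass at most $M$, which comes from $\alpha^t$.

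Moving one coordinate by at most $n^{1/4}$ within its window changes $H$ by a factor $1+o(1)$. So any value of $H$ is at most $2n^{-1/4}$ times the sum of $H$ along that coordinate. The extra masses thus change the integral by a factor between 1 and $(1+2Mn^{-1/4})^{J-1}=1+o(1)$. This proves (c), with
$$C_n=\Big(\frac n{2\pi}\Big)^{J-1/2}\prod_Bv_B^{-1/2}\cdot\frac{(J-1)!}{(n+M)_{J-1}}\sum_mH(m),$$
where the sum is over the integer vectors satisfying (5.6).

Finally, $H\le1$ everywhere, and $H\ge e^{-2}$ if all $|m_j-nj/M|\le\sqrt n/M$. The sum is therefore $n^{(J-1)/2+o(1)}$, and $C_n=n^{J/2+o(1)}$. □

PROOF OF THEOREM 3. Work on $\Omega_n$, and put $h=\sqrt n\,\theta$.

*The case $u>0$.* Here $J_0\to\infty$. Call the restriction of $\Psi_{M,t}$ to $\{J=J_0,\ |h|\le L^2\}$ the main part. By Lemma 3(c) and the bound $|T|^2\le L^{3/4}$, its mass is at least $n^{(J_0-1)/2-o(1)}$. Its density in $h$ is proportional to
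$$(1+o(1))\exp\big(h\,T\cdot d-\tfrac12h^2|d|^2\big).$$
By (5.3), the normalized density differs from that of $N(Z_n/I_u,\,1/I_u)$ by $o_P(1)$ in $L^1((1+|h|)\,dh)$.

We bound the integral of $1+|h|$ over the rest of $\Psi_{M,t}$, using (4.1).

- The terms with $J>J_0$ have $J\ge\lfloor u^+M\rfloor$. By Lemma 2 they contribute at most $e^{-cn}$.
- The terms with $J_0-2\le J\le J_0$, on $|h|>L^2$, contribute $O(\sqrt n\,e^{-L^3})$, by Lemma 3(b).
- The terms $J=J_0-1$ and $J=J_0-2$, on $|h|\le L^2$, contribute at most $n^{(J_0-2)/2+o(1)}$. This follows from Lemma 3(a), since $\theta$ ranges over an interval of length $2L^2/\sqrt n$.
- The terms with $0\le J\le J_0-3$ contribute at most $\sqrt n\cdot n^{(J_0-3)/2+o(1)}$. This follows from Lemma 3(a) and the fact that $\Lambda_\beta$ has mass 1.

The total is at most $n^{-1/2+o(1)}$ times the mass of the main part. These estimates are uniform in $t$ and hold for both values of $M$. Together with Lemma 1, they show that the posterior of $h$ is within $o_P(1)$ of $N(Z_n/I_u,1/I_u)$ in total variation, and that its mean is $Z_n/I_u+o_P(1)$. This gives (5.1) and (5.2).

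*The case $u=0$.* By Lemma 2 and (4.4), the terms with $J\ge1$ are exponentially negligible. In the remaining term,
$$\Lambda_\beta(-\infty,x]=P\{G(x)\ge\tfrac12\},$$
where $G(x)$ is a beta variable with parameter sum $n+M$ and mean $a(x)=F_n(x)+O(M/n)$. By (5.5) and the differentiability of $F_0$ at 0,
$$2\sqrt n\,\big\{a(h/\sqrt n)-\tfrac12\big\}=\sqrt{I_0}\,(h-Z_n/I_0)+o(1+|h|),$$
uniformly for $|h|\le L^2$.

The normal approximation to the beta distribution shows that the c.d.f. of $h$ under $\Lambda_\beta$ differs from that of $N(Z_n/I_0,1/I_0)$ by $o_P(1)$. By (2.2),
$$\Lambda_\beta\{|h|>z\}\le2e^{-cz^2}\qquad\text{for }C(1+|Z_n|)\le z\le L^2.$$
On $|h|\le L^2$, the weight $p_t(\theta)$ tends uniformly to $\nu'(0)$. Since $(1+|\theta|)p_t(\theta)$ is bounded, the set $|h|>L^2$ contributes $O(\sqrt n\,e^{-cL^4})$ to the integral of $1+|h|$. Thus the posterior c.d.f. of $h$ has the same normal approximation, and its mean is $Z_n/I_0+o_P(1)$. This again gives (5.1) and (5.2).

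In both cases the terms with $J\ne J_0$ were negligible. The assertion about coverage follows from (5.1), (5.2) and the central limit theorem. □

## 6. Some remarks about the limits of adaptation.

Theorem 3 rounds the extent of symmetry down to an element of $\mathscr U$, and one would like to take $\mathscr U=[0,1]$. The next theorem shows that this cannot be done by any method.

**THEOREM 4.** *Let $\mathscr U\subset[0,1]$ be closed and contain 0. The following are equivalent.*

(i) *$\mathscr U$ is well ordered.*

(ii) *There is a prior $\mu\times\nu$, not depending on $n$, whose Bayes estimate satisfies (5.1) at every $F_0$ satisfying Assumption A.*

(iii) *There is a sequence of estimators that satisfies (5.1) at every $F_0$ having a positive, infinitely differentiable density with finite Fisher information.*

PROOF. Theorem 3 shows that (i) implies (ii), and (ii) plainly implies (iii). Suppose that estimators $S_n$ satisfy (iii), and that $\mathscr U$ contains a sequence $1>u_1>u_2>\cdots$. We construct a density of the kind in (iii) at which $S_n$ is not even $\sqrt n$-consistent.

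Let $\varphi$ be the standard normal density, and define $R_i$ by $\int_{-R_i}^{R_i}\varphi=u_i$. Choose smooth odd functions $b_i$, with $|b_i|\le1$ and support in $\{R_{i+1}<|x|<R_i\}$, such that
$$\int_0^\infty b_i\varphi=0,\qquad \kappa_i=\int xb_i(x)\varphi(x)\,dx\ne0.$$
We choose numbers $\varepsilon_i>0$ and integers $1=n_0<n_1<\cdots$ recursively, and put
$$f_i=\varphi\cdot\Big(1+\sum_{j<i}\varepsilon_jb_j\Big).$$

The density $f_i$ has median 0, is $u_i$-symmetric, and equals $\varphi$ on $(-R_i,R_i)$. On the support of $b_i$, its influence function in (5.1) is therefore $x/I$, where $I$ is its information (2.4). The log likelihood ratio of a sample from $f_i+hn^{-1/2}b_i\varphi$ to one from $f_i$ is, under $f_i$,
$$hn^{-1/2}\sum_l b_i(X_l)-\tfrac12h^2\int b_i^2\varphi+o_P(1).$$
By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), under these alternatives

$$\sqrt n\,S_n\to N(h\kappa_i/I,\ 1/I)\quad\text{in law.}\tag{6.1}$$

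Choose $h$ large, then $n_i$ large, and set $\varepsilon_i=h/\sqrt{n_i}$. In this way we can arrange that
$$P_{f_{i+1}}\{\sqrt{n_i}\,|S_{n_i}|>i\}\ge1-1/i,\qquad \varepsilon_i\max\big(n_{i-1},\|b_i\|_{C^i}\big)\le2^{-i-1}.$$

The limit $f_\infty$ of the $f_i$ is positive and smooth, has finite Fisher information, and has median 0. The total variation distance between samples of size $n_i$ from $f_\infty$ and from $f_{i+1}$ is at most $n_i\sum_{j>i}\varepsilon_j\le2^{-i}$. Hence $\sqrt{n_i}\,|S_{n_i}|\to\infty$ in probability under $f_\infty$. This contradicts (iii). □

Thus, in this problem, a single fixed prior achieves every pattern of adaptation that an arbitrary sequence of estimators can achieve.

The convergence in Theorem 3 holds at each fixed $F_0$, and it is not uniform. Formula (6.1) shows that this is unavoidable once $\mathscr U$ contains a positive element: an estimator that is efficient under symmetry cannot be uniformly $\sqrt n$-consistent over nearby asymmetric distributions. This is the usual price of superefficiency; see Leeb and Pötscher (2008). Theorem 2 limits the price to a factor $\log n$ on the scale of ranks, whatever the form of the asymmetry.

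Two limitations remain. When Assumption A fails, as it does for a symmetric density with infinite Fisher information if $1\in\mathscr U$, we have proved only Theorem 2. Also, the weights in (2.9) were chosen to keep the proofs short. They make $M$ of order $\sqrt{\log n}$, and we make no claim about efficiency in samples of moderate size.
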